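# Memory–Regret Tradeoffs for Pandora's Box and Prophet Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Near-optimal algorithms for online Pandora's Box and Prophet Inequality keep an empirical distribution for each of the $n$ boxes. We ask how much of this a learner has to remember. We determine, up to logarithmic factors, the tradeoff between regret over $T$ rounds of semi-bandit feedback and the number $M$ of bits carried between rounds. For Prophet Inequality, $\widetilde\Theta(\min\{n,\sqrt T\})$ bits are necessary and sufficient for the optimal $\widetilde O(\sqrt T)$ regret, and with fewer bits the regret is $\widetilde\Theta(T/M)$. For Pandora's Box, $\widetilde O(n)$ bits give optimal regret, while $n/40$ bits force linear regret. We then turn to the contextual linear model of Liu et al. (2025), in fixed dimension. Pandora's Box still needs only $\widetilde O(n)$ bits, but the minimax regret of Prophet Inequality becomes $\widetilde\Theta(\min\{T,\sqrt{nT}+Tn^2/M^2\})$. Optimal regret there takes $\widetilde\Theta(n^{3/4}T^{1/4})$ bits.

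## 1 Introduction

Pandora's Box (Weitzman, 1979) and Prophet Inequality (Krengel and Sucheston, 1977) are two basic models of search among $n$ boxes with independent rewards. In the first, the learner chooses the order, pays for each inspection, and keeps the best reward found. In the second, the order is fixed and a rejected reward is lost. For example, a server may ask suppliers for quotes one after another until it finds an acceptable one. With known distributions, both problems are solved by one threshold per box.

With unknown distributions, the learner plays $T$ rounds and observes only the boxes she opens. Improving on Agarwal et al. (2024), Liu et al. (2025) obtain $\widetilde O(\sqrt{nT})$ regret for both problems. Wang (2026) reduces this to $\widetilde O(\sqrt T)$ for Prophet Inequality. The resulting rates match the lower bounds of Gatmiry et al. (2024). Liu et al. also introduce a contextual model, in which a reward is a linear function of a $d$-dimensional context plus noise from a fixed unknown distribution. They prove $\widetilde O(nd\sqrt T)$ regret for both problems in that model.

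These algorithms learn whole distributions, and Liu et al. point to this as what separates search from multi-armed bandits. Their algorithms store every observed reward, and the contextual one revisits every past context in each round. For bandits, a constant number of words already gives near-optimal regret (Liau et al., 2018). This raises a question: *how much of the distributions does a learner need to remember?*

The answer depends on the problem. The table omits logarithmic factors, takes $d\ge2$ to be a constant, and assumes $T\ge n\ge3$ in the last two rows.

| Problem | Optimal regret | Bits necessary and sufficient for it | Regret with a smaller budget $M$ |
|---|---|---|---|
| Prophet Inequality | $\sqrt T$ | $\min\{n,\sqrt T\}$ | $T/M$ |
| Contextual Prophet Inequality | $\sqrt{nT}$ | $n^{3/4}T^{1/4}$ | $T\min\{1,n^2/M^2\}$ |
| Pandora's Box, with or without contexts | $\sqrt{nT}$ | $n$ | $T$ |

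To our knowledge, these are the first memory–regret tradeoffs for either problem. We list our contributions below and review related work in Appendix A.

- For Prophet Inequality, we achieve $\widetilde O(\sqrt T+T/M)$ regret with $M$ bits, and $\widetilde O(\sqrt T)$ regret with $\widetilde O(n)$ bits (Theorem 3.3). When $n\gg\sqrt T$, the rate of Wang (2026) is thus attainable with far less than one bit per box.
- In the contextual model, we achieve $\widetilde O(d\sqrt{nT}+Tn^2/M^2)$ regret for Prophet Inequality once $M$ exceeds $\widetilde O(nd^2)$. For Pandora's Box, $\widetilde O(nd^2)$ bits give $\widetilde O(d\sqrt{nT})$ regret (Theorems 4.3 and 4.4). As a by-product, this improves the linear dependence on $n$ that Liu et al. conjectured to be necessary.
- We prove lower bounds matching every entry of the table (Theorem 5.1). The contextual memory bound holds even when the linear parameters are known, so it is caused by the noise distributions alone.

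**Technical Overview.** Both problems depend on a box through its excess function $g(s)=\mathbb E(v-s)_+$. An approximation can err *vertically*, by changing the value of $g$, or *horizontally*, by shifting its argument. Vertical errors can add up over the opened boxes, whereas a horizontal error is paid once per round. We arrange for all compression errors to be horizontal.

**Technique 1: Planning with Few Blocks.** To reach accuracy $\gamma$ in Prophet Inequality, we cut the boxes into $\widetilde O(1/\gamma)$ blocks on which the optimal threshold barely moves, and treat each block as one box. The thresholds are unknown, but suitable cuts can be found by sampling the last box whose reward exceeds a random level. Given a solution of accuracy $2\gamma$, each block needs only a constant number of counters.

**Technique 2: Buying Complete Samples Cheaply.** The planner needs complete reward vectors, and opening every box is expensive. Building on the reach bonuses of Wang (2026), we split the boxes into intervals according to the regret it costs to reach them. Expensive intervals need only low accuracy. Complete vectors are stitched together from prefixes seen in different rounds.

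**Techniques for the Contextual Case.** Contexts can make any value of the noise's excess function decisive in Prophet Inequality. Sketching one such function to vertical error $h$ takes $\widetilde\Theta(h^{-1/2})$ space (Andoni et al., 2020). Allowing vertical error $h/n$ per box would then cost $n^{3/2}h^{-1/2}$ in total. We build a sketch with horizontal error $h$, which brings the total down to $nh^{-1/2}$.

## 2 Preliminaries

There are $n\ge2$ boxes and $T\ge2$ rounds. In round $t$, box $i$ holds a reward $v_{t,i}\in[0,1]$, seen only if the box is opened. Without contexts, $v_{t,i}$ is drawn from an unknown distribution $D_i$, independently across boxes and rounds.

**Online Pandora's Box.** The learner opens one or more boxes in an adaptive order. She pays a known cost $c_i\in[0,1]$ for each and receives the largest reward seen. The *descending threshold rule* $\sigma\in\mathbb R^n$ opens boxes in decreasing order of $\sigma_i$ and stops once the best reward is at least the next threshold.

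**Online Prophet Inequality.** The boxes are opened for free in the order $1,\dots,n$, and the learner receives the reward of the box where she stops. The *threshold rule* $\sigma$ stops at the first $i$ with $v_{t,i}\ge\sigma_i$, or at box $n$.

**Contextual Linear Model.** Following Liu et al. (2025), an adaptive adversary reveals contexts $x_{t,i}\in\mathbb R^d$ at the start of round $t$, and
$$v_{t,i}=\mu_{t,i}+\eta_{t,i},\qquad \mu_{t,i}=\theta_i^\top x_{t,i}\in[\tfrac14,\tfrac34],\qquad \|\theta_i\|_2,\|x_{t,i}\|_2\le1 .$$
The vector $\theta_i$ is unknown. The noise $\eta_{t,i}$ is drawn independently from a fixed, unknown, box-specific distribution on $[-\frac14,\frac14]$ with mean zero. The map $v\mapsto(1+v)/4$, $c\mapsto c/4$ turns a non-contextual instance into a contextual one with $d=1$, and divides regret by four.

**Optimal Policy and Regret.** The regret of a round is the optimal expected utility for that round's distributions minus the expected utility of the policy played. $\mathrm{Reg}_T$ is its expected sum over the rounds.

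When discussing one round we drop $t$ and write $g_i(s)=\mathbb E(v_i-s)_+$. For a policy $\pi$, let $R(\pi)$ be its expected utility, $\Delta(\pi)$ its regret, and $Q_i(\pi)$ its probability of opening box $i$. In Prophet Inequality, the optimal value from box $i$ onward satisfies $V_{n+1}=0$ and
$$V_i=\mathbb E\max\{v_i,V_{i+1}\}=V_{i+1}+g_i(V_{i+1}).\tag{1}$$

**Memory.** An *$M$-bit learner* starts each round with a state in $\{0,1\}^M$. Her actions and next state may depend on this state, on $t$, on the known parameters, on the current round's contexts and observations, and on random bits. Computation within a round is unrestricted. Our algorithms use only fresh random bits. Our lower bounds allow a random string that can be reread for free.

The notation $\widetilde O$ hides factors polylogarithmic in $n,d,T$, and a *word* is $O(\log(ndT))$ bits. We set $L=C_0\log(nT)$ for a sufficiently large absolute constant $C_0$.

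## 3 $\widetilde O(\sqrt T+T/M)$ Regret Bound for Non-Contextual Prophet Inequality

### 3.1 Algorithm and Main Result

A *path* of an interval $P\subseteq[n]$ is a draw of $(v_i)_{i\in P}$, presented from left to right. Consider the stopping problem on $P$ in which rejecting every box pays $w\ge0$, and let $\Phi_P(w)$ be its optimal value. Appendix B shows how to solve this problem in small space.

**Lemma 3.1 (Streaming planner).** *Let $\zeta\in[1/\mathrm{poly}(T),1]$ be a power of two. There is a procedure $\mathrm{Plan}(P,w,\zeta)$ that reads $O(L/\zeta^2)$ independent paths once and stores $O(\min\{n,L/\zeta\})$ words. It returns a number $u$ and a threshold rule on $P$, stored within the same space. With probability at least $1-(nT)^{-3}$, the rule earns at least $u$ in expectation, and $u\ge\Phi_P(w)-\zeta$.*

The next definition records how expensive each interval is to sample and how much it matters.

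**Definition 3.2 (Cover).** Let $\epsilon=2^{-m}$ and $\lambda_l=2^l\epsilon$. An *$\epsilon$-cover* is a partition of $[n]$ into consecutive, possibly empty intervals $I_0,\dots,I_m$. Each nonempty $I_l=[a_l,b_l]$ comes with a threshold rule $\rho_l$, and
$$\Delta(\rho_l)\le\lambda_lQ_{b_l}(\rho_l),\tag{C1}$$
$$\lambda_lQ_{a_l}(\pi)\le4\Delta(\pi)+\epsilon\quad\text{for every policy }\pi.\tag{C2}$$

Taking $I_0=[n]$ with the rule that opens every box gives a $1$-cover.

Given an $\epsilon$-cover, the subroutine $\mathrm{Probe}(j,\lambda)$ approximately solves the problem in which opening box $j$ earns a bonus $\lambda\in[0,1]$. It splits the interval containing $j$ so that a piece starts at $j$, which leaves at most $m+2$ nonempty pieces. It sets $u=0$ and treats the pieces from right to left. On a piece $P\subseteq I_l$ it does the following.

- It calls $\mathrm{Plan}(P,u,\zeta_P)$, where $\zeta_P$ is the largest power of two not exceeding $\lambda_l/(8(m+2))$. The paths are obtained by playing $\rho_l$, as in Lemma 3.4 below.
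- It replaces $u$ by the returned number, and then adds $\lambda$ to $u$ if $P$ starts at $j$.

The probe returns the final value $u$ and the concatenation $\hat\pi$ of the returned rules.

> **Algorithm 1: Small-memory algorithm for Prophet Inequality**
>
> **Input:** a power of two $\epsilon_*\in[1/T,1]$. **Initialize:** $\epsilon=1$ and the $1$-cover.
>
> **While** $\epsilon=2^{-m}>\epsilon_*$:
> 1. Let $u_0$ be the value of $\mathrm{Probe}(1,0)$. A probe *passes* if its value is at least $u_0+\epsilon/8$, and *fails* otherwise.
> 2. For $l=0,\dots,m$, use the bonus $2^{l-1}\epsilon$ and bisect to find $j_l$ such that the probe at $j_l$ passes and the probe at $j_l+1$ fails. Index $0$ counts as passing and $n+1$ as failing. If $j_l\ge1$, let $\rho'_l$ be the rule returned at $j_l$.
> 3. Set $j_{m+1}=n$ and let $\rho'_{m+1}$ open every box. Put $b'_{-1}=0$, $b'_l=\max_{k\le l}j_k$ and $I'_l=(b'_{l-1},b'_l]$.
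> 4. Replace the cover by $(I'_l,\rho'_l)_{l\le m+1}$ and halve $\epsilon$.
>
> Run $\mathrm{Probe}(1,0)$ and play its rule in all remaining rounds.

The bisection keeps one passing and one failing index, so it needs no monotonicity. The algorithm halts wherever it is when the $T$ rounds run out.

**Theorem 3.3.** *Algorithm 1 uses $\widetilde O(\min\{n,1/\epsilon_*\})$ bits and has $\mathrm{Reg}_T\le\epsilon_*T+\widetilde O(1/\epsilon_*)$. Consequently, $M$ bits suffice for regret $\widetilde O(\sqrt T+T/M)$, and $\widetilde O(\min\{n,\sqrt T\})$ bits suffice for regret $\widetilde O(\sqrt T)$.*

### 3.2 Analysis

We cannot simply use the rounds in which $\rho_l$ traverses an interval, because their rewards are biased downward. We combine several rounds instead.

**Lemma 3.4 (Stitching).** *Let $P=[a,b]$ and suppose $\Delta(\rho)\le\lambda Q_b(\rho)$. By playing $\rho$ and storing one pointer, the learner can supply $N$ independent paths of $P$ at expected regret at most $\lambda N$.*

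*Proof.* The pointer starts at $a$. Whenever the box it points to is opened, we pass that reward on and advance the pointer, returning to $a$ after $b$. Whether a reward is passed on is decided before it is seen. The passed rewards are therefore independent with the correct marginals. If the horizon ends first, the analysis completes the stream with fictitious samples.

Every round that opens box $b$ completes a path. Hence the number $\mathcal N$ of rounds used satisfies $Q_b(\rho)\,\mathbb E\mathcal N\le N$, and the regret is $\Delta(\rho)\,\mathbb E\mathcal N\le\lambda N$. ∎

Since $Q_i$ is nonincreasing in $i$, (C1) lets us apply this lemma to every piece of $I_l$ with $\lambda=\lambda_l$.

**Lemma 3.5.** *Suppose $\mathrm{Probe}(j,\lambda)$ is run with an $\epsilon$-cover and its planner calls succeed. Then for every policy $\pi$,*
$$R(\hat\pi)+\lambda Q_j(\hat\pi)\ \ge\ u\ \ge\ R(\pi)+\lambda Q_j(\pi)-\tfrac12\Delta(\pi)-\tfrac{\epsilon}{8}.$$

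*Proof.* Let $u_P$ be the value after piece $P$ is processed, and let $P^+$ be the next piece to the right, with $u_{P^+}=0$ for the last piece. By backward induction and Lemma 3.1, on entering $P$ the rule $\hat\pi$ earns at least $u_P$ in expected reward plus uncollected bonus. This is the first inequality.

For the second, let $Q_P$ be the probability that $\pi$ enters $P$, and let $S$ be its stopping box. Given the earlier rewards, $\pi$ acts on $P$ as a stopping rule. Thus
$$\mathbb E[v_S\mathbb I\{S\in P\}]+Q_{P^+}u_{P^+}\le Q_P\Phi_P(u_{P^+})\le Q_P\big(u_P-\lambda\,\mathbb I\{P\text{ starts at }j\}+\zeta_P\big).$$
Summing over $P$ gives $R(\pi)+\lambda Q_j(\pi)\le u+\sum_PQ_P\zeta_P$. By (C2), each of the at most $m+2$ terms in the last sum is at most $(4\Delta(\pi)+\epsilon)/(8(m+2))$. ∎

**Lemma 3.6.** *If an iteration starts with an $\epsilon$-cover and its planner calls succeed, it produces an $\epsilon/2$-cover.*

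*Proof.* Lemma 3.5 gives $V_1-\epsilon/8\le u_0\le V_1$. A passing probe thus has $u\ge V_1$, and a failing one has $u<V_1+\epsilon/8$. Applying Lemma 3.5 again yields
$$\text{pass: }\ \Delta(\hat\pi)\le\lambda Q_j(\hat\pi),\qquad\quad\text{fail: }\ \lambda Q_j(\pi)\le\tfrac32\Delta(\pi)+\tfrac\epsilon4\ \text{ for all }\pi.$$

Let $I'_l=[a'_l,b'_l]$ be nonempty and put $\lambda'_l=2^{l-1}\epsilon$. Then $b'_l=j_l\ge1$, so (C1) follows from the passing probe, or from $\lambda'_{m+1}=1$ when $l=m+1$.

Condition (C2) is trivial for $l=0$, since $\lambda'_0=\epsilon/2$. For $l\ge1$ we have $j_{l-1}+1\le a'_l\le n$, and the probe at $j_{l-1}+1$ failed with bonus $\lambda'_l/2$. Hence $\lambda'_lQ_{a'_l}(\pi)\le3\Delta(\pi)+\epsilon/2$. ∎

*Proof of Theorem 3.3.* There are $O(\log^3T\log n)$ planner calls. With probability $1-O(1/T)$ none is unsuccessful, so the rounds after an unsuccessful call contribute $O(1)$ regret.

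As long as all earlier calls succeeded, the cover in use is valid by Lemma 3.6. A call on a piece of $I_l$ then reads $\widetilde O(\lambda_l^{-2})$ paths. By Lemma 3.4 it costs $\widetilde O(1/\lambda_l)\le\widetilde O(1/\epsilon_*)$ expected regret. The final rule has regret at most $\epsilon_*/8$ per round by Lemma 3.5.

At any time the algorithm stores one running planner, $O(\log^2T)$ planner outputs, and polylogarithmically many further words. This gives the memory bound.

For the consequences, take $\epsilon_*\asymp\max\{T^{-1/2},\mathrm{polylog}(nT)/M\}$ and $\epsilon_*\asymp T^{-1/2}$, respectively. If the first choice exceeds one, the trivial bound $T$ suffices. ∎

## 4 $\widetilde O(d\sqrt{nT}+Tn^2/M^2)$ Regret Bound for the Contextual Linear Model

### 4.1 Algorithms and Main Results

Fix a power of two $h\in[1/T,1/4]$. Let $f_i(u)=\mathbb E(\eta_{t,i}-u)_+$, so that the excess function in round $t$ is $g_{t,i}(s)=f_i(s-\mu_{t,i})$. The means are handled by ridge regression in finite precision. The next two lemmas are proved in Appendix C.

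**Lemma 4.1 (Optimistic means).** *With $O(d^2)$ words per box, the learner can compute $\bar\mu_{t,i}\in[\frac14,\frac34]$ at the start of each round so that the following holds with probability at least $1-1/T$. Every error $e_{t,i}=\bar\mu_{t,i}-\mu_{t,i}$ is nonnegative, and every box satisfies $\sum_{t:\,i\text{ opened}}e_{t,i}^2\le\Gamma$, where $\Gamma=\widetilde O(d^2)$ is known.*

When box $i$ is opened, we form the residual $v_{t,i}-\bar\mu_{t,i}=\eta_{t,i}-e_{t,i}$ and never revise it. Given $m$ consecutive residuals $r_1,\dots,r_m$ of a box, let $\hat f(u)=\frac1m\sum_j(r_j-u)_+$. We call $\tilde f$ an *$h$-sketch* of these residuals if
$$\hat f(u+h)\le\tilde f(u)\le\hat f(u)\qquad\text{for all }u\in\mathbb R.$$
Rounding the residuals down to multiples of $h$ gives an $h$-sketch, which we call the *rounded sketch*. Storing it takes order $1/h$ counters, but its value at one given multiple of $h$ takes a single counter. A much smaller sketch exists.

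**Lemma 4.2 (Horizontal sketch).** *For a stream of at most $T$ numbers in $[-1,1]$, a deterministic algorithm maintains an $h$-sketch of the numbers seen so far in $O(h^{-1/2}\log^2T)$ words.*

Define the vertical radius $\nu(m)=(L+\Gamma)/(hm)$.

> **Algorithm 2: Contextual Prophet Inequality**
>
> Open every box in round 1. For each box, maintain the sketch $\tilde f_{t,i}$ of its $m_{t,i}$ past residuals by Lemma 4.2.
>
> **For** $t\ge2$:
> 1. Let $G_i(s)=\tilde f_{t,i}(s-\bar\mu_{t,i}-4h)+\nu(m_{t,i})$.
> 2. Compute $U_{n+1}=0$ and $U_i=U_{i+1}+G_i(U_{i+1})$.
> 3. Play the thresholds $\sigma_{t,i}=U_{i+1}-7h$.

**Theorem 4.3.** *Algorithm 2 uses $\widetilde O(nd^2+n/\sqrt h)$ bits and has $\mathrm{Reg}_T=O(hT)+\widetilde O(nd^2/h)$. Consequently, for $M\ge nd^2\,\mathrm{polylog}(ndT)$, regret $\widetilde O(d\sqrt{nT}+Tn^2/M^2)$ is achievable with $M$ bits.*

In Pandora's Box, the optimal threshold is $\mu_{t,i}$ plus a solution of $f_i(y)=c_i$, as Liu et al. (2025) observe. It is enough to search for this one number.

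> **Algorithm 3: Contextual Pandora's Box**
>
> Each box holds an offset $y_i$, initially $1$. In round $t$, play the descending threshold rule $\sigma_{t,i}=\bar\mu_{t,i}+y_i-h$.
>
> Each box runs its own epochs $k=0,1,\dots$, advancing only when it is opened. In epoch $k$:
> 1. To test a point $u$, evaluate at $u$ the rounded sketch $\tilde f$ of the next $2^k$ residuals. Call $u$ *high* if $\tilde f(u)+\nu(2^k)\le c_i$, and *low* otherwise.
> 2. Bisect on $h\mathbb Z\cap[-1,1]$, counting $-1$ as low and $1$ as high, to find a low $u$ with $u+h$ high. Set $y_i=u-2h$.

**Theorem 4.4.** *Algorithm 3 uses $\widetilde O(nd^2)$ bits and has $\mathrm{Reg}_T=O(hT)+\widetilde O(nd^2/h)$. Consequently, $\widetilde O(nd^2)$ bits suffice for regret $\widetilde O(d\sqrt{nT})$. Without contexts, $\widetilde O(n)$ bits suffice for regret $\widetilde O(\sqrt{nT})$.*

### 4.2 Analysis

Like Liu et al. (2025), we rely on variance-sensitive concentration. We state it as a band with a horizontal and a vertical part, so that it also absorbs the regression and sketching errors. The proof is in Appendix C.

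**Lemma 4.5 (Confidence band).** *With probability at least $1-2/T$, the conclusion of Lemma 4.1 holds, and every $h$-sketch $\tilde f$ of any $m$ consecutive residuals of any box $i$ satisfies*
$$f_i(u+4h)-\nu(m)\le\tilde f(u)\le f_i(u-2h)+\nu(m)\qquad\text{for all }u.$$

The next lemma shows that the horizontal part is paid only once per round.

**Lemma 4.6 (One round).** *Let $H,b_1,\dots,b_n\ge0$. We have $\Delta(\sigma)\le H+\sum_iQ_i(\sigma)b_i$ in each of the following cases.*

*(a) In Prophet Inequality, $g_i(s)\le G_i(s)\le g_i(s-H)+b_i$ for all $i,s$, and $\sigma_i=U_{i+1}-H$ with $U$ defined as in Algorithm 2.*

*(b) In Pandora's Box, $g_i(\sigma_i+H)\le c_i\le g_i(\sigma_i)+b_i$ for all $i$.*

*Proof.* (a) The map $s\mapsto s+g_i(s)$ is nondecreasing, so $U_i\ge V_i$ by induction. Write $Q_i=Q_i(\sigma)$ and $Q_{n+1}=0$. Since $\sigma_n\le0$,
$$R(\sigma)=\sum_i\big[Q_ig_i(\sigma_i)+(Q_i-Q_{i+1})\sigma_i\big]\ge\sum_i\big[Q_i(U_i-U_{i+1}-b_i)+(Q_i-Q_{i+1})U_{i+1}\big]-H.$$
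The right side telescopes to $U_1-H-\sum_iQ_ib_i$.

(b) We use the capped-value argument of Kleinberg et al. (2016). For any $s\in\mathbb R^n$ and any nonempty set $W$ of opened boxes,
$$\max_{i\in W}v_i\le\max_{i\in[n]}\min\{v_i,s_i\}+\sum_{i\in W}(v_i-s_i)_+.\tag{2}$$
Equality holds for the descending threshold rule $s$. Indeed, if $j$ is the last box opened, then all earlier rewards are below $s_j$. If $v_j\ge s_j$, both sides equal $v_j$. Otherwise the sum vanishes, and every unopened threshold is at most $\max_{i\in W}v_i$.

For any policy, the event $i\in W$ is independent of $v_i$. So (2) with $s_i=\sigma_i+H$ shows that the optimal utility is at most $\mathbb E\max_i\min\{v_i,\sigma_i\}+H$. The equality case gives
$$R(\sigma)=\mathbb E\max_i\min\{v_i,\sigma_i\}+\sum_iQ_i(\sigma)\big(g_i(\sigma_i)-c_i\big).$$
Subtracting proves the claim. ∎

*Proof of Theorems 4.3 and 4.4.* Let $\nu_{t,i}=\nu(m_{t,i})$ for Algorithm 2. For Algorithm 3, let $\nu_{t,i}=\nu(2^{k-1})$ when box $i$ is in epoch $k$. Put
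$$b_{t,i}=2\nu_{t,i}+\frac{e_{t,i}^2}{4h}.$$
We first work on the event of Lemma 4.5. We use that excess functions are nonincreasing and $1$-Lipschitz, and that $(e-h)_+\le e^2/(4h)$.

**Prophet Inequality.** The band and $e_{t,i}\ge0$ give
$$g_{t,i}(s)\le G_i(s)\le g_{t,i}(s-e_{t,i}-6h)+2\nu_{t,i}\le g_{t,i}(s-7h)+b_{t,i}.$$
So Lemma 4.6(a) applies with $H=7h$.

**Pandora's Box.** In epoch $k$, a high point $u$ satisfies $f_i(u+4h)\le c_i$, and a low point satisfies $f_i(u-2h)\ge c_i-2\nu(2^k)$. This also holds for the untested endpoints, since $f_i(1)=0$ and $f_i(-1)=1$. The offset in use therefore satisfies
$$f_i(y_i+7h)\le c_i\le f_i(y_i)+2\nu_{t,i}.$$
The initial offset does too, because $\nu(1/2)\ge1$. Since $g_{t,i}(\sigma_{t,i}+x)=f_i(y_i+e_{t,i}-h+x)$, Lemma 4.6(b) applies with $H=8h$.

**Summing over rounds.** The regret of a round never exceeds $n+1$, and $b_{t,i}$ is determined before the rewards of round $t$ are drawn. Leaving the initial round of Algorithm 2 out of the sum,
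$$\mathrm{Reg}_T\le1+2(n+1)+8hT+\sum_i\mathbb E\sum_{t:\,i\text{ opened}}b_{t,i}.$$
For each box, the terms $e_{t,i}^2/(4h)$ have expected sum at most $(\Gamma+1)/(4h)$.

In Algorithm 2, the terms $\nu_{t,i}$ form a harmonic sum. In Algorithm 3, there are $O(\log T)$ epochs, and epoch $k$ has $2^k\log_2(2/h)$ openings. In both cases these terms sum to $O((L+\Gamma)h^{-1}\log^2T)$ per box. This proves the regret bounds.

The memory bounds follow from Lemmas 4.1 and 4.2, as each bisection needs $O(1)$ words. For the consequences, take $h\asymp\max\{d\sqrt{n/T},\,n^2\,\mathrm{polylog}(ndT)/M^2\}$ in Algorithm 2 and $h\asymp d\sqrt{n/T}$ in Algorithm 3. If this exceeds $1/4$, always opening only box 1 already achieves the stated regret. ∎

## 5 Lower Bounds

Without a memory constraint, Gatmiry et al. (2024) prove regret lower bounds of $\Omega(\sqrt T)$ for Prophet Inequality and $\Omega(\sqrt{nT})$ for Pandora's Box when $T\ge n$. The following theorem completes the table in Section 1.

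**Theorem 5.1.** *For $M\ge1$, every $M$-bit learner has worst-case regret*

1. *$\Omega(T)$ for Pandora's Box, if $M\le n/40$;*
2. *$\Omega(T/M)$ for Prophet Inequality, if $M\le n/40$;*
3. *$\Omega(T\min\{1,n^2/M^2\})$ for contextual Prophet Inequality with $n\ge3$, even if $d=1$, the $\theta_i$ are known, and the contexts are i.i.d. across rounds;*
4. *$\Omega(\sqrt{nT})$ for contextual Prophet Inequality, if $d\ge2$ and $T\ge n$.*

Parts 1–3 share a counting argument. A *strategy* is a deterministic way to play one round, as a function of its contexts and observations.

**Lemma 5.2.** *Consider instances indexed by $z\in\{0,1\}^K$, with common costs and with contexts, if any, drawn i.i.d. from a common distribution. Suppose each strategy has a string $\hat z$ such that its expected regret on every instance $z$ is at least $\beta\|\hat z-z\|_1/K$. If $K\ge6(M+1)$, then every $M$-bit learner has regret at least $\beta T/8$ on some instance.*

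*Proof.* Fix the learner's random string and a round. Her state selects one of at most $2^M$ strategies, and this list does not depend on $z$.

By Hoeffding's inequality, a uniform $z$ lies within distance $K/4$ of a given string with probability at most $e^{-K/8}\le2^{-M-1}$. So with probability at least $1/2$, every strategy in the list has regret at least $\beta/4$ on $z$. Regret is nonnegative otherwise. Summing over rounds and averaging over the random string proves the claim. ∎

*Proof of Theorem 5.1, part 3.* Let $J=\lceil6(M+1)/(n-2)\rceil$ and $\beta=1/(64J^2)$. Divide $[-\frac1{16},\frac1{16}]$ into $J$ equal cells with centers $u_1,\dots,u_J$.

Boxes $1$ and $n$ have no noise. For $1<i<n$, the noise of box $i$ first picks a uniform cell $k$. It equals the center of that cell if $z_{i,k}=0$, and a uniformly chosen endpoint if $z_{i,k}=1$. The noise has mean zero for every $z$, and there are $K=(n-2)J\ge6(M+1)$ bits.

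The function $\max\{\cdot,u_k\}$ is affine on every cell except the $k$-th, whose half-width is $1/(16J)$. Hence
$$\mathbb E\max\{\eta_i,u_k\}=\phi_k+2\beta z_{i,k},$$
where $\phi_k\in[-\frac1{16},\frac1{16}]$ does not depend on $z$.

Let every $\theta_i$ equal $1$, so that the contexts are the means. In each round, draw $(i,k)$ uniformly and set
$$\mu_1=\tfrac12+\phi_k+\beta,\qquad\mu_i=\tfrac12,\qquad\mu_n=\tfrac12+u_k,\qquad\mu_j=\tfrac14\ \text{ for all other }j.$$
The other boxes pay at most $5/16<\mu_n$, so $V_2=\frac12+\phi_k+2\beta z_{i,k}$. It is therefore optimal to reject box 1 exactly when $z_{i,k}=1$, and the wrong decision costs at least $\beta$.

The reward of box 1 is determined by the context. Let $\hat z_{i,k}=1$ if the strategy rejects box 1 in context $(i,k)$. Lemma 5.2 gives regret at least $T/(512J^2)$, and $J=O(1+M/n)$. ∎

The remaining parts are proved in Appendix D.

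## 6 Conclusion and Future Work

Pandora's Box and Prophet Inequality can be learned by nearly the same algorithm, but their memory requirements differ. Without contexts, Prophet Inequality can need much less memory than Pandora's Box. With contexts the order is reversed, and its memory must grow polynomially with the horizon. Two questions remain.

1. **Dependence on the dimension.** Our contextual bounds match for constant $d$. We have not determined the joint dependence of regret and memory on $d$, including whether the $nd^2$ words spent on regression are needed.
2. **The transition near $n$ bits.** Our bounds locate this transition only between $n/40$ and $n\,\mathrm{polylog}(nT)$ bits. How quickly does the regret fall inside that window?

# Appendix

## A Related Work

**Learning to search.** Hu and Ghuge (2026), Zhuo and Nagarajan (2026), and Harada et al. (2026) extend $\widetilde O(\sqrt{nT})$ regret to broad classes of stochastic problems, again by keeping empirical distributions. Atsidakou et al. (2024) and Belloni et al. (2026) study contextual models that parametrize the reservation value directly. The former emphasize that Pandora's Box needs only one statistic per box, which is the idea behind Algorithm 3.

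The closest work to Section 3 is Wang (2026). From it we take the idea of exploring with policies that maximize reward plus a dyadic bonus for reaching a box, refined over phases. That algorithm stores samples and a separate exploration policy for each box. The planner, the stitching of paths and the interval covers are what allow memory sublinear in $n$. The fact that Prophet Inequality can be learned from a number of samples independent of $n$ is due to Jin et al. (2024), and Step 3 below is a version of their martingale argument.

**Memory and sketching.** Memory constraints have been studied for bandits (Liau et al., 2018; Lyu and Huang, 2026) and for experts (Srinivas et al., 2022; Peng and Rubinstein, 2023).

The exponent in $h^{-1/2}$ comes from the metric entropy of convex functions (Bronshtein, 1976). Andoni et al. (2020) and Li et al. (2023) give streaming sketches for sums of hinge functions. The noise distributions in Section 5 are the usual packing of convex functions by small bumps. What Section 5 adds is that contexts force a learner to know these bumps for all boxes. Lemma 4.2 uses the merge-and-reduce method of Bentley and Saxe (1980).

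## B Omitted Details for the Non-Contextual Setting

This section proves Lemma 3.1.

**Precision.** All accuracies, grid widths and nonzero bonuses in Section 3 and below are powers of two of size at least $1/\mathrm{poly}(T)$. Fix a power of two $\omega\le1/T$ that is smaller than all of them and still at least $1/\mathrm{poly}(T)$. The learner rounds every reward down to a multiple of $\omega$, which adds at most one to the regret. We may thus assume that all rewards and all payoffs $w$ are multiples of $\omega$ in $[0,2]$, so that each fits in a word.

If $w\ge1$, the planner returns $u=w$ and rejects every box. Assume now that $w<1$. Relabel $P$ as $[k]$ and define $V_i$ by (1), starting from $V_{k+1}=w$.

### B.1 Staircases

A *$\gamma$-staircase* is a sequence $\ell_1\ge\dots\ge\ell_{k+1}=w$ in $w+\frac\gamma4\mathbb Z$ with $\ell_i\le V_i\le\ell_i+\gamma$ for all $i$. Its jumps can be stored in $O(\min\{k,1/\gamma\})$ words. The constant sequence $w$ is a $1$-staircase.

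From any box $i$, the thresholds $\sigma_i=\ell_{i+1}$ earn at least $V_i-\gamma$. This follows by backward induction. If the rule stops, then $v_i\ge\max\{v_i,V_{i+1}\}-\gamma$. If it continues, then $v_i<V_{i+1}$ and it earns at least $V_{i+1}-\gamma$. The rule also earns at least $w$.

A $\zeta/2$-staircase therefore proves Lemma 3.1, with $u=\max\{w,\ell_1-\zeta/2\}$. It remains to show how to halve $\gamma$.

### B.2 From a $\gamma$-Staircase to a $\gamma/2$-Staircase

Set $\kappa=\gamma/32$.

**Step 1: Finding the blocks.** Mark box $1$ and every box $i$ with $\ell_i\ne\ell_{i+1}$. A *run* is a maximal interval $[p,q]$ of boxes with $\ell_p=\dots=\ell_{q+1}$. There are $O(1/\gamma)$ runs.

Read $N_1=\lceil33L/\kappa\rceil$ paths. For each path, draw $Z$ uniformly from $\{0,\omega,\dots,1-\omega\}$. In each run, with common level $y$, mark the last box whose reward exceeds $y+Z$, if there is one. Keep at most $4\gamma N_1=O(L)$ such marks per run.

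Fix a run and let $\psi(i)=\mathbb E(\max_{i\le j\le q}v_j-y)_+$, with $\psi(q+1)=0$. A path places its mark in $[i,i']\subseteq[p,q]$ with probability $\psi(i)-\psi(i'+1)$. As in the threshold argument of Samuel-Cahn (1984),
$$\psi(p)\le\gamma+\sum_{j=p}^qg_j(y+\gamma)\le\gamma+\sum_{j=p}^qg_j(V_{j+1})=\gamma+V_p-V_{q+1}\le2\gamma .$$
By a Chernoff bound, the run exceeds its quota of marks with probability at most $e^{-L}$.

We claim that for $[i,i']\subseteq[p,q]$,
$$V_i-V_{i'+1}>2\kappa\quad\Longrightarrow\quad\psi(i)-\psi(i'+1)\ge\kappa/33.\tag{3}$$
Let $A=\max_{i\le j\le i'}v_j$ and $B=\max_{i'<j\le q}v_j$, with $B=-\infty$ if $i'=q$. Put $s=V_{i'+1}+\kappa\ge y$ and $\chi=\mathbb P(B\le s)$. By independence,
$$\psi(i)-\psi(i'+1)=\mathbb E(A-\max\{B,y\})_+\ge\chi\,\mathbb E(A-s)_+ .$$
Since $V_i\le\mathbb E\max\{A,V_{i'+1}\}\le s+\mathbb E(A-s)_+$, the hypothesis of (3) gives $\mathbb E(A-s)_+>\kappa$.

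To bound $\chi$, start at box $i'+1$, accept the first reward above $s$ up to box $q$, and play optimally afterwards. This shows
$$V_{i'+1}\ge(1-\chi)s+\chi V_{q+1}\ge V_{i'+1}+(1-\chi)\kappa-\chi\gamma .$$
Hence $\chi\ge\kappa/(\kappa+\gamma)=1/33$, which proves (3).

Let each marked box begin a new *block*. There are $K=O(\min\{k,L/\gamma\})$ blocks. Except with probability $O(k^2e^{-L})$, no mark is discarded and every interval satisfying the hypothesis of (3) contains a mark. In a block $[a,b]$, the boxes $a+1,\dots,b$ are unmarked and so lie in one run. Therefore
$$V_{a+1}-V_{b+1}\le2\kappa\qquad\text{for every block }[a,b].\tag{4}$$

**Step 2: Merging each block into one box.** Let $Y_r$ be the largest reward in block $r=[a_r,b_r]$, rounded down to the grid $w+\kappa\mathbb Z$. Define $W_{K+1}=w$ and $W_r=\mathbb E\max\{Y_r,W_{r+1}\}$, and put $a_{K+1}=k+1$. We show by backward induction that
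$$V_{a_r}-\kappa\le W_r\le V_{a_r}+2\kappa.\tag{5}$$
Write $[a,b]$ for block $r$. For the lower bound,
$$W_r\ge\mathbb E\max\{v_a,\dots,v_b,V_{b+1}\}-\kappa\ge V_a-\kappa.$$
For the upper bound, (4) gives $V_{i+1}\le V_{b+1}+2\kappa$ for every $i$ in the block, so
$$W_r\le V_{b+1}+2\kappa+\sum_{i=a}^bg_i(V_{b+1}+2\kappa)\le V_{b+1}+2\kappa+\sum_{i=a}^bg_i(V_{i+1})=V_a+2\kappa .$$

**Step 3: Estimating the merged instance.** Read $N_2=\lceil4L/\kappa^2\rceil$ fresh paths. Let $\hat p_r(s)$ be the empirical mean of $(Y_r-s)_+$, and let $p_r(s)$ be its expectation. Define $\hat W_{K+1}=w$ and $\hat W_r=\hat W_{r+1}+\hat p_r(\hat W_{r+1})$. All these values lie in $[w,1]$.

Let $\xi_r=(\hat p_r-p_r)(\hat W_{r+1})$. The map $s\mapsto s+p_r(s)$ is nondecreasing and $1$-Lipschitz, so
$$\hat W_r-W_r=\xi_r+\alpha_r(\hat W_{r+1}-W_{r+1})\qquad\text{for some }\alpha_r\in[0,1].$$
Unrolling gives a sum of the $\xi_j$ with nonincreasing coefficients in $[0,1]$. Summation by parts then yields $|\hat W_r-W_r|\le\max_{r'\ge r}|\sum_{j=r}^{r'}\xi_j|$.

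Fix $r\le r'$, and let $\hat H=\sum_{j=r}^{r'}\hat p_j(\hat W_{j+1})$ and $H=\sum_{j=r}^{r'}p_j(\hat W_{j+1})$. The first sum telescopes, so $\hat H\le1$.

The samples of block $j$ are independent of those of later blocks, which determine $\hat W_{j+1}$. We apply the inequality $\mathbb Ee^{\lambda X}\le\exp((e^\lambda-1)\mathbb EX)$, valid for $X\in[0,1]$, conditionally to one block at a time. This gives
$$\mathbb E\exp\big(N_2[\lambda\hat H-(e^\lambda-1)H]\big)\le1 .$$
Take $e^\lambda=1\pm x$ with $x=\kappa/2$, and use $\log(1\pm x)\ge\pm x-x^2$. By Markov's inequality, with probability at least $1-2e^{-L}$,
$$|\hat H-H|\le x\hat H+\frac{L}{xN_2}\le\kappa .$$
A union bound and (5) show that, except with probability $2k^2e^{-L}$,
$$V_{a_r}-2\kappa\le\hat W_r\le V_{a_r}+3\kappa\qquad\text{for all }r.\tag{6}$$

**Step 4: Storing the estimates.** By (6), the recursion evaluates $\hat p_r$ only in the window $[\ell_{b_r+1}-2\kappa,\ \ell_{b_r+1}+35\kappa]$, which is known in advance. This window contains $38$ points of the grid $w+\kappa\mathbb Z$, including its endpoints. The function $\hat p_r$ is affine between consecutive grid points, so $38$ counters per block determine the whole recursion. If the recursion leaves a window, the planner has been unsuccessful and simply keeps the old sequence $\ell$.

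**Step 5: The new staircase.** Assign $\hat W_r-3\kappa$ to box $a_r$, and $\hat W_{r+1}-3\kappa$ to the other boxes of block $r$. This sequence is nonincreasing. By (4) and (6), its $i$-th entry lies in $[V_i-7\kappa,V_i]$.

Round each entry down to $w+\frac\gamma8\mathbb Z$, raise it to $w$ if it is smaller, and append $w$. The error is now at most $11\kappa\le\gamma/2$, so the result is a $\gamma/2$-staircase.

One halving reads $O(L/\gamma^2)$ paths and stores $O(\min\{k,L/\gamma\})$ words, also in the middle of a path. It is unsuccessful with probability $O(k^2e^{-L})$. Summing over $\gamma=1,\frac12,\dots,\zeta$ proves Lemma 3.1. ∎

## C Omitted Details for the Contextual Linear Setting

### C.1 Proof of Lemma 4.1

Fix a box. Round each coordinate of a context toward zero to a multiple of $1/(dT)$, and round each reward to a multiple of $1/T$. The rounded data satisfy $\|\tilde x\|_2\le1$, $\|\tilde x-x\|_2\le1/T$, and $\tilde v=\theta^\top\tilde x+\eta+\xi$ with $|\xi|\le2/T$. We store $A=I+\sum\tilde x\tilde x^\top$ and $\sum\tilde x\tilde v$ exactly, where the sums run over past openings. This takes $O(d^2)$ words. Let $\hat\theta=A^{-1}\sum\tilde x\tilde v$.

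We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11), for predictable vectors of norm at most one and conditionally $1$-sub-Gaussian noise.

- With probability at least $1-\delta$, at all times $\|\sum\tilde x\eta\|_{A^{-1}}^2\le\log\det A+2\log(1/\delta)$.
- The sum of $\|\tilde x\|_{A^{-1}}^2$ over at most $T$ openings, with $A$ taken just before each, is at most $2d\log(1+T)$.

Take $\delta=1/(nT)$. We have
$$\hat\theta-\theta=A^{-1}\Big(\sum\tilde x\eta+\sum\tilde x\xi-\theta\Big),\qquad\Big\|\sum\tilde x\xi\Big\|_{A^{-1}}\le\Big(\sum\xi^2\Big)^{1/2}\le2 .$$
Hence $\|\hat\theta-\theta\|_A\le\alpha:=3+\sqrt{d\log(1+T)+2\log(nT)}$.

Let $\bar\mu$ be $\hat\theta^\top\tilde x+\alpha\|\tilde x\|_{A^{-1}}+1/T$, clipped to $[\frac14,\frac34]$. Then $0\le e\le2\alpha\|\tilde x\|_{A^{-1}}+2/T$. A union bound over the boxes proves the lemma with $\Gamma=16\alpha^2d\log(1+T)+8$. ∎

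### C.2 Proof of Lemma 4.2

Let $\tau$ be the largest power of two not exceeding $h/(2\log_2T+1)$. For a collection $\mathcal P$ of points in $[-1,1]$ with positive integer weights of total at most $T$, let $F_{\mathcal P}(u)=\sum_{x\in\mathcal P}\mathrm{wt}(x)(x-u)_+$.

**One reduction.** Scan the points in decreasing order and group them greedily. A group is extended as long as its width times its weight stays at most $\tau W$, where $W$ is the total weight of the earlier groups. Replace each group by its centroid, carrying the group's weight, to obtain $\mathcal C$. Jensen's inequality gives $F_{\mathcal C}\le F_{\mathcal P}$.

At a given $u$, only a group whose span contains $u$ in its interior causes any error. There is at most one such group, and its error is at most its width times its weight, hence at most $\tau W$. All earlier centroids exceed $u$, so
$$F_{\mathcal C}(u-\tau)\ge F_{\mathcal C}(u)+\tau W\ge F_{\mathcal P}(u).$$
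Rounding the centroids down to multiples of $\tau$ thus gives a collection $\mathcal P'$ with
$$F_{\mathcal P}(u+2\tau)\le F_{\mathcal P'}(u)\le F_{\mathcal P}(u)\qquad\text{for all }u.\tag{7}$$

**Number of groups.** Pair up groups $2$ and $3$, groups $4$ and $5$, and so on. Let $x_j$ be the width of the $j$-th pair, and let $y_j$ be its weight divided by the weight preceding it. Greediness gives $x_jy_j>\tau$. Moreover, $\sum_jx_j\le2$ and $\prod_j(1+y_j)\le T$.

At most $\log_2T$ pairs have $y_j\ge1$. The remaining pairs satisfy $\sum y_j\le\log_2T$, so the Cauchy–Schwarz inequality bounds their number by
$$\tau^{-1/2}\sum\sqrt{x_jy_j}\le\sqrt{2\tau^{-1}\log_2T}.$$
Thus $\mathcal P'$ has $O(h^{-1/2}\log T)$ points.

**Streaming.** A new number, rounded down to a multiple of $\tau$, is a summary of level zero. Whenever two summaries have the same level, we reduce their union to one summary of the next level. There are $O(\log T)$ summaries at any time, and each number takes part in at most $\log_2T$ reductions.

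Inequalities of the form (7) are preserved under unions, and their shifts add under composition. The total shift is at most $(2\log_2T+1)\tau\le h$. Dividing the function $F$ of the union of the summaries by the length of the stream gives an $h$-sketch. ∎

### C.3 Proof of Lemma 4.5

The noises at successive openings of a box are i.i.d., since each opening is decided before its noise is seen. Fix a box and a range of $m$ consecutive opening numbers. Write $f=f_i$ and $\bar f(u)=\frac1m\sum_j(\eta_j-u)_+$.

Suppose $0\le X\le\mathbb I_E$ for an event $E$. Then $\mathbb Ee^{\pm hX}\le\exp(\pm h\,\mathbb EX+h^2\,\mathbb P(E))$. Hence the mean $\bar X$ of $m$ independent copies satisfies
$$|\bar X-\mathbb EX|\le h\,\mathbb P(E)+\frac L{hm}$$
with probability at least $1-2e^{-L}$. We apply this twice for each $u\in h\mathbb Z\cap[-\frac12,\frac12]$.

- With $X=(\eta-u)_+$ and $E=\{\eta>u\}$, we have $\bar X=\bar f(u)$ and $\mathbb EX+h\,\mathbb P(E)\le f(u-h)$.
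- With $E=\{\eta>u+h\}$ and $X=(\eta-u)\mathbb I_E$, we have $\bar X\le\bar f(u)$ and $\mathbb EX-h\,\mathbb P(E)=f(u+h)$.

Take a union bound over the $O(nT^3)$ choices of box, range and grid point. With probability at least $1-1/T$, all of them satisfy
$$f(u+h)-\frac L{hm}\le\bar f(u)\le f(u-h)+\frac L{hm}.$$
This extends to all of $h\mathbb Z$, because $f(u\pm h)$ and $\bar f(u)$ have slope $-1$ for $u\le-\frac12$ and vanish for $u\ge\frac12$. By monotonicity it holds for all real $u$ once the shifts $\pm h$ are replaced by $\pm2h$.

On the event of Lemma 4.1, the residuals are $\eta_j-e_j$ with $e_j\ge0$ and $\sum e_j^2\le\Gamma$. Since $(\eta-e-u)_+\ge(\eta-u-h)_+-e^2/(4h)$,
$$\bar f(u+h)-\frac{\Gamma}{4hm}\le\hat f(u)\le\bar f(u).$$
Combining these bounds with the definition of an $h$-sketch proves the lemma. ∎

## D Omitted Details for the Lower Bounds

### D.1 Proof of Theorem 5.1, Part 1

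Let $K=n-1\ge6(M+1)$ and $c=1/(8K)$. Box $n$ is free and holds zero. Each box $i\le K$ costs $c$ and holds a Bernoulli reward with mean $2cz_i$.

Given a strategy, let $\hat z$ indicate the boxes $i\le K$ that it opens when all rewards are zero. Continuing after seeing a reward of one only adds cost, so we may assume that the strategy then stops. Each box of $\hat z$ is opened with probability at least $(1-2c)^K\ge3/4$.

Suppose $\hat z$ contains $k$ boxes with $z_i=1$ and $k'$ boxes with $z_i=0$. The utility of the strategy is at most $c\sum_{j=0}^{k-1}(1-2c)^j-\frac34ck'$. Opening box $n$ and then all boxes with $z_i=1$, until a one appears, earns $c\sum_{j=0}^{\|z\|_1-1}(1-2c)^j$. The regret is therefore at least $\frac34c\|\hat z-z\|_1$, and Lemma 5.2 applies with $\beta=3/32$. ∎

### D.2 Proof of Theorem 5.1, Part 2

Let $K=6(M+1)$, so that $3K+1\le n$. Put $\delta=1/(16K)$ and $q=1/(8K)$, and define
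$$y_k=\tfrac12-4k\delta,\qquad x_k=y_k+2\delta,\qquad w_k=x_k+(2z_k-1)\delta,\qquad w'_k=w_k+q(x_k-w_k)_+ .$$
The instance starts with $n-3K-1$ boxes holding zero, continues with $K$ triples, and ends with a box holding $y_K=1/4$. Triple $k$ consists of

1. a Bernoulli box with mean $(y_{k-1}-w'_k)/(1-w'_k)$;
2. a *test box*, which holds $x_k$ with probability $q$ and zero otherwise;
3. a Bernoulli box with mean $(w_k-y_k)/(1-y_k)$.

By (1) and backward induction, the optimal values at these three boxes are $y_{k-1}$, $w'_k$ and $w_k$. So rejecting $x_k$ is optimal exactly when $z_k=1$, and the wrong decision loses $\delta$. The two Bernoulli means of a triple sum to at most $8\delta$. Hence all boxes before the last one hold zero with probability at least $1-K(8\delta+q)=3/8$.

By telescoping (1), the regret of a strategy is the expected sum of the losses of its decisions. The loss at box $i$ is $\max\{v_i,V_{i+1}\}$ minus $v_i$ if the strategy stops, and minus $V_{i+1}$ if it continues. Every loss is nonnegative.

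If the strategy stops before the last box when it sees only zeros, its regret is at least $\frac38\cdot\frac14$ for every $z$, and $\hat z$ may be arbitrary. Otherwise, for each $k$, it faces the history $(0,\dots,0,x_k)$ at test box $k$ with probability at least $3q/8$. Let $\hat z_k=1$ if it rejects there.

In both cases the regret is at least $\frac38q\delta\|\hat z-z\|_1$. Lemma 5.2 applies with $\beta=3/(1024K)=\Omega(1/M)$. ∎

### D.3 Proof of Theorem 5.1, Part 4

Let $\delta=c_0\sqrt{n/T}$ for a small constant $c_0\le1/8$, and let $z_2,\dots,z_n$ be independent uniform signs. Box 1 has no noise, parameter $(\frac45,0)$ and context $(\frac58,0)$, so it always holds $1/2$. Each box $i\ge2$ has parameter $(\frac45,2z_i\delta)$ and noise density $\varphi(x)=16\cos^2(8\pi x)$ on $[-\frac1{16},\frac1{16}]$.

The boxes $i\ge2$ take turns being *active*, in cyclic order. The active box has context $(\frac58,\frac12)$ and mean $\frac12+z_i\delta$. The others have context $(\frac5{16},0)$ and mean $\frac14$. The active reward is at least $5/16$ and the inactive rewards are at most $5/16$. Hence $V_2=\frac12+z_i\delta$, and a wrong decision at box 1 costs at least $\delta$.

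The function $\sqrt\varphi$ is Lipschitz on $\mathbb R$ and has compact support. So the two possible distributions of an active reward have squared Hellinger distance $O(\delta^2)$. Flipping $z_i$ changes the distribution of at most $\lceil T/(n-1)\rceil\le3T/n$ independent rewards.

For small $c_0$, the two distributions of all past rewards are therefore within total variation distance $1/2$. In every round, the decision at box 1 is thus wrong with probability at least $1/4$. The regret is at least $\delta T/4=\Omega(\sqrt{nT})$. ∎
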